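# The minimax rate of linear prediction with missing values, for every pattern distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** When covariates can be missing, the best predictor in a linear model changes with the missing pattern. Ayme, Boyer, Dieuleveut and Scornet (2022) gave upper and lower bounds on the excess risk in terms of the pattern distribution, with a gap polynomial in the dimension. We determine the minimax excess risk for every pattern distribution, sample size, dimension, noise level and $\ell^1$ radius, under an arbitrary missingness mechanism. The result is sharp up to universal constants for bounded covariates, and up to one logarithmic factor on their sub-Gaussian class. The rate is neither of the earlier bounds, because patterns can share information even when data are missing not at random. For instance, if one of $d$ entries is missing at a uniform position and $n=d^2$, the rate is $1/d$, whereas the earlier upper bound does not tend to zero.

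## 1 Introduction

Incomplete records are common in registers and surveys, and a prediction rule must handle them at test time as well as during training. In the terminology that goes back to Rubin (1976), entries may be missing completely at random (MCAR), at random (MAR) or not at random (MNAR). Without a hypothesis on the mechanism, the coefficients of a linear model need not be identifiable. Prediction remains well posed, but the optimal rule consists of one regression function for each of the $2^d$ patterns.

Ayme et al. (2022) measured the difficulty of this task by $\mathfrak C_p(\tau)=\sum_m p_m\wedge\tau$, where $p_m$ is the probability of pattern $m$. Their main result (Theorem 4.1 there) bounds the excess risk of thresholded pattern-by-pattern least squares by $a_n\mathfrak C_p(d/n)$ plus an approximation error, with $a_n$ of order $\log^2n$. Their lower bound (Theorem 4.7 there) is of order $\sigma^2\mathfrak C_p(1/n)$, and is informative only when the signal level $R$ exceeds $3d\sigma$. The two complexities can differ by a factor $d$, so the role of the dimension was left open.

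**Related work.** Le Morvan et al. (2020) described the pattern-wise structure of the Bayes predictor. Later guarantees use further structure. Ayme et al. (2023) analyse zero imputation under MCAR. Ma, Wang and Samworth (2025) obtain nonparametric rates, up to logarithms, when the patterns fall into cells sharing a regression function. Risebrow and Berrett (2026) and Caramanis, Kalavasis and Kouridakis (2026) study estimation of the coefficients. To our knowledge, the gap above has remained open.

Several of our tools are classical. The rate for a single pattern is that of convex aggregation (Tsybakov, 2003). We handle it through offset complexities (Liang, Rakhlin and Sridharan, 2015) and Maurey's argument (see Bellec, 2019). Putting the test point in the least-squares criterion follows Vovk (2001) and Forster and Warmuth (2002). We also use model selection in the manner of Birgé and Massart (2001) and the exponentiated gradient method of Kivinen and Warmuth (1997). Pooling some tasks while fitting others separately is a theme of multi-task learning (Duan and Wang, 2023).

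**Contributions.** We first sharpen the earlier upper bound under its own hypotheses, with one quadratic program per prediction (Section 3). We then introduce a complexity $\mathfrak R_p$ that records which variables the patterns hide, and a predictor that attains it without knowing $p$ (Theorem 4.1). Finally, we prove that $\mathfrak R_p$ is the minimax rate, for every signal-to-noise ratio, and that assuming MAR does not improve it (Theorem 4.4). Proofs are in the appendices.

**Notations.** We write $[k]=\{1,\dots,k\}$, $\wedge$ and $\vee$ for minimum and maximum, and $x_+=x\vee0$. The symbols $\lesssim$ and $\asymp$ hide universal constants only. The Euclidean norm is $\|\cdot\|$.

## 2 Missing patterns and the shape of the Bayes predictor

### 2.1 Setting

Let $(X,M,Y)\in\mathbb R^d\times\{0,1\}^d\times\mathbb R$, where $M_j=1$ means that $X_j$ is missing. We observe $n$ independent copies of $(Z,Y)$, with $Z=(X_{\mathrm{obs}(M)},M)$. A pattern $m$ has probability $p_m$ and hides $|m|$ entries. An affine function of the remaining entries has $k_m=d-|m|+1$ coefficients.

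The Bayes predictor is $f^\star(Z)=\mathbb E[Y\mid Z]$, and $f^\star_m$ is its restriction to pattern $m$. The excess risk $\mathcal E(\hat f)$ is the mean of $(\hat f(Z)-f^\star(Z))^2$ given the training data. The following hypotheses come from Ayme et al. (2022).

**Assumption 1 (Linear model).** $Y=\beta_0+\beta^\top X+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $(X,M)$ and $\sigma>0$.

**Assumption 2 (Sub-Gaussian covariates).** For all $j$ and $t>0$, $(\mathbb EX_j)^2\le\gamma$ and $\mathbb P(|X_j-\mathbb EX_j|>t)\le2e^{-t^2/(2\gamma)}$.

**Assumption 3 (Lipschitz).** For every $m\in\{0,1\}^d$, $f_m^\star$ is $B$-Lipschitz for $\|\cdot\|_\infty$ and $|f_m^\star(0)|\le B$.

The independence of $\epsilon$ from $M$ and the factor 2 are stated as they are used in that paper.

### 2.2 Bayes predictor

Under Assumption 1, the Bayes predictor of the complete pattern is $f_0^\star(x)=\beta_0+\beta^\top x$. We always use this version, even if $p_0=0$. Assumption 3 therefore includes $|\beta_0|\vee\|\beta\|_1\le B$.

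**Definition 2.1.** Consider the laws with pattern distribution $p$ that satisfy Assumption 1 and have affine Bayes predictors $f_m^\star(x)=\delta_0^{(m)}+\langle\delta^{(m)},x\rangle$.

- The class $\mathcal P_p(\sigma,R)$ of Ayme et al. (2022, Definition 4.6) requires Assumption 2 and $|\delta_0^{(m)}|\vee\|\delta^{(m)}\|_1\le B$ for all $m$, for some $B,\gamma$ with $B^2(\gamma+1)\le3R^2$.
- The bounded class $\mathcal B_p(\sigma,R)$ requires $\|X\|_\infty\le1$ and $|\delta_0^{(m)}|+\|\delta^{(m)}\|_1\le R$ for all $m$.

By Hoeffding's inequality, $\mathcal B_p\subset\mathcal P_p$. Our upper bounds allow an intercept, and our lower bounds use $\beta_0=0$.

Let $\mathcal W=\{w\in\mathbb R_+^d:\|w\|_1\le R\}$ and $w(m)=\sum_jw_jm_j$. In the bounded class, the choice $w_j=|\beta_j|$ gives
$$\big|Y-\epsilon-\beta_0-\beta_{\mathrm{obs}(M)}^\top X_{\mathrm{obs}(M)}\big|\le w(M).\tag{1}$$
Thus, whatever the mechanism, all the $f_m^\star$ lie in a band around one common function, and the width of the band is linear in the pattern. Section 4 exploits this fact.

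## 3 A pattern-by-pattern bound on excess risk

We start with a rule that turns a band into a predictor. It takes a centre $h$, half-widths $b_m\ge0$, and for each pattern a finite-dimensional space or polytope $\mathcal G_m$ of functions. To predict at a point $z$ with pattern $m$, draw independent uniform signs $\omega_i$ and return $\hat g(z)$, where
$$\hat g\in\arg\min_{g\in\mathcal G_m}\ \sum_{i:M_i=m}\big(Y_i+b_m\omega_i-g(Z_i)\big)^2+\big(h(z)-g(z)\big)^2.\tag{2}$$
The value $\hat g(z)$ is unique. Averaging it over the signs gives a deterministic rule with no larger risk.

For a scale $D>0$, let $U=U(Z)\in[-1,1]^{d+1}$ consist of a constant 1 followed by the values $X_j/D$ clipped to $[-1,1]$, with zeros in place of the missing entries.

Put $\sigma_{\rm na}^2=\sup_z\mathrm{Var}(Y\mid Z=z)$. Let $A_{\mathcal F_b}$ be the infimum of $\mathbb E(f(Z)-f^\star(Z))^2$ over pattern-wise affine $f$. Let $A_B$ be the same infimum when the coefficients satisfy $|\delta_0^{(m)}|\vee\|\delta^{(m)}\|_1\le B$.

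**Theorem 3.1.** *Grant Assumptions 2 and 3, and set*
$$D=\sqrt\gamma\big(1+2\sqrt{\log(2nd)}\big),\qquad L=B(1+D).\tag{3}$$
*Let $\hat f$ be the rule (2) with $h=0$ and $b_m=L$.*

*(i) If $\mathcal G_m$ is the space of affine functions, then*
$$\mathbb E\,\mathcal E(\hat f)\lesssim(\sigma_{\rm na}^2\vee L^2)\sum_m\Big(p_m\wedge\frac{k_m}n\Big)+A_{\mathcal F_b}.$$

*(ii) If $\mathcal G_m=\{\langle\theta,U\rangle:\|\theta\|_1\le L\}$, then*
$$\mathbb E\,\mathcal E(\hat f)\lesssim(\sigma_{\rm na}^2\vee L^2)\sum_m\Big(p_m\wedge\sqrt{\frac{p_m\log(2k_m)}n}\wedge\frac{k_m}n\Big)+A_B.$$

For $d\le n$, part (i) removes a factor $\log n$ from the earlier bound and counts only observed variables. This gain is expected from Forster and Warmuth (2002) and Mourtada, Vaškevičius and Zhivotovskiy (2021). Part (ii) gains up to a further factor $\sqrt{d/\log d}$ on $\mathcal P_p$, where $A_B=0$. Neither part uses the linear model.

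## 4 Main result: an excess risk bound that shares information across patterns

For $k\ge1$ and real $N,s\ge0$, set $H_k(\ell)=\ell\log(ek/\ell)$ and
$$\Gamma_k(N,s)=\max_{\ell\in[k]}\Big\{s^2H_k(\ell)\wedge\frac{R^2N}{\ell}\Big\}.$$
The ratio $\Gamma_k(N,s)/N$ is the usual rate over an $\ell^1$-ball of radius $R$ in dimension $k$, for $N$ observations and noise level $s$. It satisfies
$$\tfrac12\min\{R^2N,\,Rs\sqrt N,\,s^2k\}\le\Gamma_k(N,s)\le\min\{R^2N,\,Rs\sqrt{N\log(ek)},\,s^2k\}.\tag{4}$$

Call a pattern *dense* if it belongs to $\mathcal D=\{m:|m|<d/2\}$, and let $\pi=\mathbb P(M\in\mathcal D)$. Define
$$T_m(N,b)=Nb^2\wedge\Gamma_{k_m}(N,\sigma\vee b),\qquad \mathfrak T=\max_{w\in\mathcal W}\sum_mT_m\big(np_m,w(m)\big).$$
Our complexity is
$$\boxed{\ \mathfrak R_p(\sigma,R)=\frac{\Gamma_d(n\pi,\sigma)}n+R^2\Big(\pi\wedge\frac{\log(ed)}n\Big)+\frac{\mathfrak T}n.\ }$$
The first two terms are the cost of a single regression, shared by all dense patterns. In the third, each pattern pays the smaller of the squared half-width of its band and the cost of a separate regression. All patterns draw on the same budget $w$.

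### 4.1 Learning the band, then refining inside it

The predictor depends on $\sigma$, $R$ and the scale $D$ only. Let $\Theta=\{\theta\in\mathbb R^{d+1}:\|\theta\|_1\le R\}$ and $\nu=\lfloor n/3\rfloor$. If $n<3$, predict zero.

**Step 1: denoising.** For each $t\in\{\nu+1,\dots,2\nu\}$, keep the observations $i\le t$ with a dense pattern. Let $N_m$ count those with pattern $m$, and put
$$c_m=\Gamma_{k_m}(N_m,\sigma),\qquad c(S)=\sum_{m\in S}c_m,\qquad \mathcal A=\{m\in\mathcal D\setminus\{0\}:R^2N_m>\sigma^2\log(ek_m)\}.$$
For $S\subset\mathcal A$, let $K_S$ be the set of vectors $(\langle\theta_{M_i},U_i\rangle)_i$, where all $\theta_m\in\Theta$ and the $\theta_m$ with $m\notin S$ are equal. Compute
$$(\hat S,\hat g)\in\arg\min_{S\subset\mathcal A,\ g\in K_S}\ \sum_i(Y_i-g_i)^2+72\,c(S),\tag{5}$$
breaking ties by a fixed ordering of the sets $S$. If $M_t$ is dense, record the last fitted value $y_t=\hat g_t$.

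**Step 2: the band.** Let $\mu_{\nu+1}$ be uniform on the $2(d+1)^2$ vertices of $\Theta\times\mathcal W$. At time $t$, let $a_t=(\theta^t,w^t)$ be the mean of $\mu_t$. If $M_t\notin\mathcal D$, set $\Lambda_t=0$ and $\mu_{t+1}=\mu_t$. Otherwise set
$$\begin{aligned}
\Lambda_t(\theta,w)&=\big(|y_t-\langle\theta,U_t\rangle|-w(M_t)\big)_+,\\
\psi_t(\theta,w)&=\mathrm{sgn}\big(y_t-\langle\theta^t,U_t\rangle\big)\big(y_t-\langle\theta,U_t\rangle\big)-w(M_t),\\
\mu_{t+1}(v)&\propto\mu_t(v)\exp\big(-\Lambda_t(a_t)\,\psi_t(v)/(3R^2)\big).
\end{aligned}$$
Let $(\hat\theta,\hat w)$ be the average of $a_{\nu+1},\dots,a_{2\nu}$. Take $(h,b_m)=(\langle\hat\theta,U\rangle,\hat w(m))$ on dense patterns, and $(h,b_m)=(0,R)$ on the others.

**Step 3: refinement.** This step uses observations $2\nu+1,\dots,3\nu$. Given a test point $z$ with pattern $m$, let $N-1$ of them have pattern $m$. If $Nb_m^2\le\Gamma_{k_m}(N,\sigma)$, predict $h(z)$. Otherwise apply (2) with $\mathcal G_m=\{\langle\theta,U\rangle:\theta\in\Theta\}$.

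**Theorem 4.1.** *Let $Y=Y^\circ+\epsilon$, where $Y^\circ$ is square integrable and $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $(Z,Y^\circ)$. For all $n,d,p,\sigma,R,D$, the predictor above satisfies*
$$\mathbb E\,\mathcal E(\hat f)\lesssim\mathfrak R_p(\sigma,R)+\eta,$$
*where*
$$\eta=\min_{(\theta_m)_m\subset\Theta}\mathbb E\big(f^\star(Z)-\langle\theta_M,U\rangle\big)^2+\min_{\theta\in\Theta,\,w\in\mathcal W}\mathbb E\big(|Y^\circ-\langle\theta,U\rangle|-w(M)\big)_+^2 .$$

By (1), $\eta=0$ on $\mathcal B_p(\sigma,R)$ when $D=1$.

Step 1 controls only an in-sample error. Since $y_t$ uses no observation later than $t$, Step 2 can convert that control into a statement about new points. No condition on the covariance of $X$ is needed.

The new complexity compares with the earlier ones as follows.

**Proposition 4.2.** $\ \dfrac{R^2}d\,\mathfrak C_p\Big(\dfrac1n\Big)\le\mathfrak R_p(\sigma,R)\lesssim(\sigma\vee R)^2\,\mathfrak C_p\Big(\dfrac dn\Big)$.

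### 4.2 Examples

In this subsection $\sigma=R=1$.

#### 4.2.1 Example 1: A fixed number of missing entries

**Proposition 4.3.** *Let $p$ be uniform on the patterns with $r$ missing entries, where $1\le r<d/2$. Put $N=n/\binom dr$ and $\tau=\Gamma_{d-r+1}(N,1)/N$. Then*
$$\mathfrak R_p\asymp\frac{\Gamma_d(n,1)}n+\Big(\tau\wedge\frac rd\sqrt\tau\Big).$$

Here $\tau$ is the rate of a separate $\ell^1$-constrained regression on each pattern. For $r=1$, (4) gives five regimes, shown up to logarithmic factors.

| Range of $n$ | $[1,d^2]$ | $[d^2,d^{7/3}]$ | $[d^{7/3},d^3]$ | $[d^3,d^4]$ | $[d^4,\infty)$ |
|---|---|---|---|---|---|
| $\mathfrak R_p$ | $n^{-1/2}$ | $d/n$ | $(d^3n)^{-1/4}$ | $n^{-1/2}$ | $d^2/n$ |
| $\mathfrak C_p(d/n)$ | $1$ | $d^2/n$ | $d^2/n$ | $d^2/n$ | $d^2/n$ |

At $n=d^2$ we have $\mathfrak R_p\asymp1/d$. At $n=d^3$ we have $\mathfrak R_p\asymp d^{-3/2}$, while $\mathfrak C_p(d/n)=d^{-1}$ and $\mathfrak C_p(1/n)=d^{-2}$.

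#### 4.2.2 Example 2: The Bernoulli model

Let the $M_j$ be independent Bernoulli variables with mean $q\le1/4$, and let $n\le e^{qd}$. Every $p_m$ is at most $1/n$, so $\mathfrak C_p(d/n)=1$. On the other hand, $\mathfrak T\le n\max_w\mathbb E\,w(M)^2\le nq$, with equality for $w=(1,0,\dots,0)$. Markov's inequality gives $\pi\ge1/2$. Hence
$$\mathfrak R_p\asymp q+\Gamma_d(n,1)/n\le q+\sqrt{\log(ed)/n}.$$
Accurate prediction is thus possible even if the test pattern has never been seen.

#### 4.2.3 Example 3: Heavy missingness

If every pattern in the support of $p$ hides at least half of the variables, Lemma B.1(c) gives $\mathfrak R_p\asymp n^{-1}\sum_m\Gamma_{k_m}(np_m,1)$. Sharing then brings nothing, and the bound of Theorem 3.1(ii) has the right form up to logarithms.

### 4.3 Minimax aspects

**Theorem 4.4.** *For all $n,d\ge1$, all $\sigma,R>0$ and every pattern distribution $p$:*

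*(i)* $\displaystyle\ \inf_{\hat f}\sup_{\mathcal B_p(\sigma,R)}\mathbb E\,\mathcal E(\hat f)\asymp\mathfrak R_p(\sigma,R)$.

*(ii)* $\displaystyle\ \mathfrak R_p(\sigma,R)\lesssim\inf_{\hat f}\sup_{\mathcal P_p(\sigma,R)}\mathbb E\,\mathcal E(\hat f)\lesssim\log(2nd)\,\mathfrak R_p(\sigma,R)$.

*(iii) If the fully missing pattern has probability zero, (i) and (ii) remain true when the classes are restricted to MAR laws.*

*The upper bounds are attained by predictors that know only $\sigma$ and $R$.*

Wherever the earlier lower bound $\sigma^2\mathfrak C_p(1/n)$ is informative, Proposition 4.2 shows that ours is larger by a factor of order at least $d$. Part (iii) also drops the requirement, in Corollary 4.8 of Ayme et al. (2022), that one fixed variable be always observed.

**Remark 4.5.** Some logarithm is necessary in (ii). Take $d=1$, $p_0=1$, $\sigma=R$ and $n\ge2$, so that $\mathfrak R_p\le2R^2/n$. Let $X=\pm\sqrt{\log n}$ with probability $1/(2n)$ each, and $X=0$ otherwise. With probability at least $1/4$ all the $X_i$ vanish, and then $\beta=R$ and $\beta=-R$ cannot be distinguished. The minimax risk is therefore at least $R^2\log n/(4n)$.

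## 5 Conclusion

The difficulty of linear prediction with missing values depends on the frequencies of the patterns and also on how their sets of missing variables overlap. The complexity $\mathfrak R_p$ captures both and gives the exact rate for bounded covariates.

Three questions remain. We have not determined the exact logarithmic correction for sub-Gaussian covariates. The optimal predictor needs $\sigma$ and $R$. Finally, (5) searches over sets of patterns, and we do not know whether $\mathfrak R_p$ can be attained in polynomial time.

## A Proofs for Section 3

### A.1 A key leave-one-out lemma

For a nonempty closed convex $K\subset\mathbb R^N$, let $\Pi_K$ be the projection onto $K$, and set
$$V_K(x)=\sup_{v\in K-K}\{2\langle x,v\rangle-\|v\|^2\}.$$
If $P$ is the projection onto the span of $K-K$, then $0\le V_K(x)\le\|Px\|^2\le\|x\|^2$. Since $K-K$ is convex and contains $0$, evaluating at $v/\lambda$ gives
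$$2\langle x,v\rangle\le\lambda V_K(x)+\|v\|^2/\lambda\qquad(v\in K-K,\ \lambda\ge1).\tag{6}$$
In particular, $V_K(x_1+\dots+x_j)\le j\sum_iV_K(x_i)$.

**Lemma A.1.** *Let $f,h\in\mathbb R^N$ and $b\ge0$. Let $\xi$ have independent, centred, square-integrable coordinates, and let $\omega$ be an independent vector of uniform signs. Put $y=f+\xi+b\omega$, and let $y^{(t)}$ be $y$ with its $t$-th coordinate replaced by $h_t$. Then*
$$\mathbb E\sum_t\big((\Pi_Ky^{(t)})_t-f_t\big)^2\lesssim\mathbb EV_K(\xi)+\mathbb EV_K(b\omega)+\mathrm{dist}(f,K)^2+\sum_t(|h_t-f_t|-b)_+^2 .$$

*Proof.* Replace $y_t$ by $f_t+x$, project onto $K$, and let $\phi_t(x)$ be the $t$-th coordinate minus $f_t$. The random function $\phi_t$ is independent of $(\xi_t,\omega_t)$. Projections satisfy $\|\Pi_Ky-\Pi_Ky'\|^2\le\langle y-y',\Pi_Ky-\Pi_Ky'\rangle$, so
$$(\phi_t(x)-\phi_t(x'))^2\le(x-x')(\phi_t(x)-\phi_t(x')).\tag{7}$$
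Hence $\phi_t$ is nondecreasing and 1-Lipschitz, and the error at $t$ satisfies
$$|\phi_t(h_t-f_t)|\le\max\{|\phi_t(b)|,|\phi_t(-b)|\}+(|h_t-f_t|-b)_+ .$$

Let $u=\Pi_Ky-f$, so that $u_t=\phi_t(\xi_t+b\omega_t)$. The variable $\xi_t$ is centred and independent of $\phi_t(b\omega_t)$. Thus (7) gives $\mathbb E(u_t-\phi_t(b\omega_t))^2\le\mathbb E\,\xi_tu_t$, and
$$\sum_t\mathbb E\big[\phi_t(b)^2+\phi_t(-b)^2\big]=2\sum_t\mathbb E\,\phi_t(b\omega_t)^2\le4\,\mathbb E\|u\|^2+4\,\mathbb E\langle\xi,u\rangle .$$

Finally, $v=\Pi_Ky-\Pi_Kf$ satisfies $\|v\|^2\le\langle\xi+b\omega,v\rangle$, so $\|v\|^2\le V_K(\xi+b\omega)$. We conclude from $\|u\|^2\le2\|v\|^2+2\,\mathrm{dist}(f,K)^2$ and $2\mathbb E\langle\xi,u\rangle=2\mathbb E\langle\xi,v\rangle\le\mathbb EV_K(\xi)+\mathbb E\|v\|^2$. ∎

We use the lemma as follows. Add the test point to the $n'$ training points. By exchangeability, $(n'+1)\,\mathbb E\,\mathcal E(\hat f)$ is the expected sum, over these $n'+1$ points, of the squared error made at each point by the rule trained on the others. Given the $Z_i$, the terms of pattern $m$ under rule (2) are those of Lemma A.1. There $K$ is the set of value vectors of $\mathcal G_m$, $f_i=f^\star(Z_i)$ and $\xi_i=Y_i-f^\star(Z_i)$.

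### A.2 Proof of Theorem 3.1

With $D$ as in (3), a union bound gives, for $t\ge0$,
$$\mathbb P(\|X\|_\infty>D+t)\le n^{-2}e^{-t^2/(2\gamma)},\qquad\text{hence}\qquad\mathbb E(\|X\|_\infty-D)_+^2\le2\gamma/n^2.\tag{8}$$
Since $|f^\star|\le B(1+\|X\|_\infty)$, we get $\mathbb E(|f^\star|-L)_+^2\le2L^2/n$. In case (ii), an affine function with $|\delta_0|\vee\|\delta\|_1\le B$ is within $B(\|X\|_\infty-D)_+$ of $\langle(\delta_0,D\delta),U\rangle\in\mathcal G_m$. So the last two terms of Lemma A.1 contribute $O(A_{\mathcal F_b}+L^2/n)$ to the risk in case (i), and $O(A_B+L^2/n)$ in case (ii).

Let $s=\sigma_{\rm na}\vee L$, and suppose that pattern $m$ has $N$ points. Both $x=\xi$ and $x=L\omega$ have independent centred coordinates of variance at most $s^2$. Therefore $\mathbb EV_K(x)\le s^2(N\wedge k_m)$. In case (ii), symmetrization and the maximal inequality for Rademacher sums also give
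$$\mathbb EV_K(x)\le4L\,\mathbb E\Big\|\sum_ix_iU_i\Big\|_\infty\lesssim s^2\sqrt{N\log(2k_m)}.$$
These bounds are concave in $N$, and $\mathbb EN=(n+1)p_m$. Jensen's inequality yields the stated sums. Both sums are $\gtrsim\sum_mp_m\wedge\frac1n\ge\frac1n$, so the term $L^2/n$ is absorbed. ∎

## B Proof of the main result

### B.1 Intermediate results

The upper bound in (4) follows from $H_k(\ell)\le k$ and $x\wedge y\le\sqrt{xy}$. The lower bound follows by taking $\ell=(1\vee\lfloor R\sqrt N/s\rfloor)\wedge k$.

**Lemma B.1.**

*(a) If $F$ is $\Gamma_k(\cdot,s)$ or $T_m(\cdot,b)$, and $N\ge0$ is random with $\mathbb EN\le N_0$, then $\mathbb EF(N)\le2F(N_0)$.*

*(b) If $R^2N\le s^2\log(ek)$, then $\Gamma_k(N,s)=R^2N$. Otherwise $\Gamma_k(N,s)\ge s^2\log(ek)$. Moreover $\Gamma_{d+1}\le2\Gamma_d$.*

*(c) We have $T_m(N,R)=\Gamma_{k_m}(N,\sigma\vee R)\ge R^2(N\wedge1)$, and*
$$\sum_{m\notin\mathcal D}T_m(np_m,R)\le4\mathfrak T,\qquad\sum_{m\ne0}T_m(np_m,R)\le d\,\mathfrak T.$$

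*(d) The quantity $n\mathfrak R_p$ is nondecreasing in $n$ and at least $R^2/8$. For $\lambda\ge1$, $\mathfrak R_p(\sigma,\lambda R)\le\lambda^2\mathfrak R_p(\sigma,R)$.*

*Proof.* (a) The function $F$ is nondecreasing and $F(\lambda N)\le\lambda F(N)$ for $\lambda\ge1$. Hence $F(N)\le(1+N/N_0)F(N_0)$. The case $N_0=0$ is trivial.

(b) Take $\ell=1$ for the first two claims. For the last, use $H_{d+1}(\ell)\le2H_d(\ell\wedge d)$.

(c) The first claim follows from (4) and the choice $\ell=1$. The vector $w=(R/d,\dots,R/d)$ has $w(m)\ge R/2$ outside $\mathcal D$, and $T_m(N,R)\le4T_m(N,R/2)$. This bounds the first sum. For the second, let $w$ be $R$ times the $j$-th basis vector, and sum over $j$.

(d) Monotonicity is clear. If $\pi\ge1/2$, the second term of $n\mathfrak R_p$ is at least $R^2/2$. Otherwise (c) gives $4\mathfrak T\ge R^2/2$. Finally, $\mathfrak R_p$ is nondecreasing in $\sigma$ and homogeneous of degree two in $(\sigma,R)$. ∎

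**Lemma B.2.** *Let $u_1,\dots,u_N\in[-1,1]^k$ and $K=\{(\langle\theta,u_i\rangle)_i:\|\theta\|_1\le R\}$. Let the $\xi_i$ be independent with $\mathbb Ee^{\lambda\xi_i}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. Write $\Gamma=\Gamma_k(N,s)$.*

*(a) If $R^2N>s^2\log(ek)>0$, then $\mathbb E\exp\{(V_K(\xi)-14\Gamma)/(4s^2)\}\le1$. In particular $\mathbb EV_K(\xi)\le14\Gamma$.*

*(b) If $s\le R$, then $\mathbb EV_K(\xi)\le14\,(Ns^2\wedge\Gamma)$.*

*Proof.* (a) Let $\ell$ be the largest element of $[k]$ with $s^2H_k(\ell)\le R^2N/\ell$. Then $s^2H_k(\ell)\le\Gamma$.

Suppose that $\ell=k$, so that $s^2k\le\Gamma$. For an independent standard Gaussian vector $g$,
$$\mathbb Ee^{\|P\xi\|^2/(4s^2)}=\mathbb Ee^{\langle Pg,\xi\rangle/(\sqrt2s)}\le\mathbb Ee^{\|Pg\|^2/4}\le2^{k/2}.$$
This suffices, since $V_K(\xi)\le\|P\xi\|^2$.

Suppose that $\ell<k$. Maximality gives $R^2N/(\ell+1)\le\Gamma$. The set $K-K$ is the convex hull of $2k$ vectors of squared norm at most $4R^2N$. Let $G$ be the set of averages of $\ell$ of them, with repetition. Then $|G|\le(3ek/\ell)^\ell\le e^{3\Gamma/s^2}$.

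By independent sampling, each $v\in K-K$ is the mean of a random $\tilde v\in G$ with $\mathbb E\|\tilde v\|^2\le\|v\|^2+4R^2N/\ell$. Hence
$$V_K(\xi)\le\max_{v\in G}\{2\langle\xi,v\rangle-\|v\|^2\}+8\Gamma .$$
For each $v$ we have $\mathbb E\exp\{(2\langle\xi,v\rangle-\|v\|^2)/(2s^2)\}\le1$. Summing over $G$ proves the claim with $2s^2$ in place of $4s^2$, and Jensen's inequality finishes the proof.

(b) We always have $\mathbb EV_K(\xi)\le\mathbb E\|\xi\|^2\le Ns^2$. If $s>0$ and (a) does not apply, then $\Gamma=R^2N\ge Ns^2$. ∎

### B.2 Proof of Theorem 4.1

If $n<3$, the risk is at most $2R^2+2\eta$, and Lemma B.1(d) applies. Assume $n\ge3$.

Fix minimizers $(\theta_m^*)$ and $a^*=(\theta^*,w^*)$ in the definition of $\eta$. Put $\bar f=\langle\theta_M^*,U\rangle$ and $h^*=\langle\theta^*,U\rangle$. Let $\tilde Y$ be the point of $[h^*-w^*(M),h^*+w^*(M)]$ closest to $Y^\circ$. Define
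$$\zeta=\tilde Y-\mathbb E[\tilde Y\mid Z],\qquad\chi=Y^\circ-\tilde Y-\mathbb E[Y^\circ-\tilde Y\mid Z],\qquad\rho=\big(|\bar f-h^*|-w^*(M)\big)_+ .$$
Since $\rho\le|\bar f-f^\star|+|\mathbb E[Y^\circ-\tilde Y\mid Z]|$, we have
$$Y=f^\star+\epsilon+\zeta+\chi,\qquad\mathbb E\chi^2\le\eta,\qquad\mathbb E\rho^2\le2\eta.\tag{9}$$

For $N$ given points of pattern $m$, write $V_m$ for $V_K$ with $K=\{(\langle\theta,U_i\rangle)_i:\theta\in\Theta\}$. Only $k_m$ coordinates of $U$ can be nonzero on this pattern. Given $Z$, the variable $\zeta$ is centred and lies in an interval of length $2w^*(m)$. Hoeffding's lemma and Lemma B.2(b) give, conditionally on the points,
$$\mathbb EV_m(\zeta)\le14\,T_m(N,w^*(m)).\tag{10}$$

**Step 1: the labels $y_t$ are accurate.** We show that, for $\nu<t\le2\nu$,
$$\mathbb E\big[\mathbf 1_{M_t\in\mathcal D}\,(y_t-f^\star(Z_t))^2\big]\lesssim\mathfrak R_p+\eta.\tag{11}$$

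Condition on $Z_1,\dots,Z_t$. Vectors are indexed by the $N$ dense observations, and we put $c_\circ=\Gamma_{d+1}(N,\sigma)$. If $R^2N\le\sigma^2\log(e(d+1))$, then $\|\hat g-\bar f\|^2\le4R^2N=4c_\circ$, and (14) below holds. Assume the contrary.

For $J\subset\mathcal A$, the set $K_J$ is a product. It has one factor for each pattern in $J$ and one for all remaining observations. So $V_{K_J}(\epsilon)$ is a sum of independent terms. Apply Lemma B.2(a) to each, padding the last with zero rows to $N$ rows. This gives
$$\mathbb E\exp\Big\{\frac{V_{K_J}(\epsilon)-14c_\circ-14c(J)}{4\sigma^2}\Big\}\le1 .$$
Let $\Xi=\max_{J\subset\mathcal A}\{V_{K_J}(\epsilon)-18c(J)\}$. Summing over $J$ and using Jensen's inequality,
$$\mathbb E\,\Xi\le14c_\circ+4\sigma^2\log\prod_{m\in\mathcal A}\big(1+e^{-c_m/\sigma^2}\big)\le14c_\circ+\frac3d\,c(\mathcal A).\tag{12}$$
The last step uses $c_m\ge\sigma^2\log(ek_m)\ge\sigma^2$ and $k_m\ge d/2$ for $m\in\mathcal A$. The factor $1/d$ will cancel the factor $d$ in Lemma B.1(c), which is why searching over all subsets costs nothing in the rate.

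Let $S^*=\{m\in\mathcal D:N_mw^*(m)^2>c_m\}$. Since $w^*(0)=0$ and $w^*(m)\le R$, Lemma B.1(b) shows that $S^*\subset\mathcal A$. Let $g^*\in K_{S^*}$ equal $\bar f$ on the patterns of $S^*$ and $h^*$ elsewhere. Then
$$\|g^*-\bar f\|^2+c(S^*)\le2\|\rho\|^2+2\sum_{m\in\mathcal D}T_m(N_m,w^*(m)).\tag{13}$$

Put $v=\hat g-g^*$ and $J=\hat S\cup S^*$, so that $v\in K_J-K_J$. By (5),
$$\|v\|^2+72c(\hat S)\le2\langle\epsilon,v\rangle+2\langle\zeta,v\rangle+2\langle\chi+f^\star-g^*,v\rangle+72c(S^*).$$
Inequality (6) with $\lambda=4$, and Young's inequality, give
$$\begin{aligned}
2\langle\epsilon,v\rangle&\le4\Xi+72c(\hat S)+72c(S^*)+\|v\|^2/4,\\
2\langle\zeta,v\rangle&\le4\textstyle\sum_{m\in\mathcal D}V_m(\zeta)+\|v\|^2/4,\\
2\langle\chi+f^\star-g^*,v\rangle&\le4\|\chi+f^\star-g^*\|^2+\|v\|^2/4 .
\end{aligned}$$
The terms $c(\hat S)$ cancel. With (10), (12) and (13) we obtain, still conditionally,
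$$\mathbb E\|\hat g-f^\star\|^2\lesssim c_\circ+\frac{c(\mathcal A)}d+\sum_{m\in\mathcal D}T_m(N_m,w^*(m))+\mathbb E\|\chi\|^2+\|\rho\|^2+\|\bar f-f^\star\|^2.\tag{14}$$

Now integrate over the design. By Lemma B.1(a)–(c), the first three terms have expectations at most $4\Gamma_d(n\pi,\sigma)$, $2\mathfrak T$ and $2\mathfrak T$. By (9), the others total $O(n\eta)$. The fit (5) is equivariant under permutations of the $t$ observations, so each of them contributes equally to the expected error. Since $t>n/3$, (11) follows.

**Step 2: the band nearly contains $f^\star$.** Let $\mu^*$ be a law on the vertices with mean $a^*$. For dense $M_t$, write $x=\Lambda_t(a_t)$, $x_*=\Lambda_t(a^*)$ and $\lambda=x/(3R^2)$. The function $\psi_t$ is affine, and its range on $\Theta\times\mathcal W$ has length at most $3R$. Moreover $\psi_t(a^*)\le x_*$, and $\psi_t(a_t)=x$ whenever $x>0$. Hoeffding's lemma gives
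$$\mathrm{KL}(\mu^*\|\mu_t)-\mathrm{KL}(\mu^*\|\mu_{t+1})\ge\lambda(x-x_*)-\frac{9R^2\lambda^2}8\ge\frac{x^2}{8R^2}-\frac{x_*^2}{3R^2},$$
where we used $xx_*\le x^2/4+x_*^2$. Summing over $t$,
$$\sum_t\Lambda_t(a_t)^2\le8R^2\log\big(2(d+1)^2\big)+\frac83\sum_t\Lambda_t(a^*)^2.\tag{15}$$

Consider the convex function
$$\Delta(\theta,w)=\mathbb E\big[\mathbf 1_{M\in\mathcal D}\,(|f^\star(Z)-\langle\theta,U\rangle|-w(M))_+^2\big].$$
Conditional Jensen gives $\Delta(a^*)\le\eta$. Replacing $y_t$ by $f^\star(Z_t)$ changes $\Lambda_t$ by at most $|y_t-f^\star(Z_t)|$, and $a_t$ is independent of $Z_t$. Hence (11) yields
$$\mathbb E\,\Delta(a_t)\lesssim\mathbb E\,\Lambda_t(a_t)^2+\mathfrak R_p+\eta,\qquad\mathbb E\,\Lambda_t(a^*)^2\lesssim\mathfrak R_p+\eta.$$
By (15) and convexity, $\mathbb E\,\Delta(\hat\theta,\hat w)\lesssim R^2\log(ed)/n+\mathfrak R_p+\eta$. We also always have $\Delta(\hat\theta,\hat w)\le8R^2\pi+2\eta$. Outside $\mathcal D$, the band $[-R,R]$ contains $\bar f$. Together with Lemma B.1(c), these bounds give
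$$\mathbb E\big(|f^\star(Z)-h(Z)|-b_M\big)_+^2\lesssim\mathfrak R_p+\eta,\qquad\sum_mT_m(np_m,b_m)\le5\mathfrak T.\tag{16}$$
The second inequality holds for every $\hat w\in\mathcal W$, so $\hat w$ need not be close to $w^*$.

**Step 3: the risk after refinement.** Condition on the first $2\nu$ observations, and use the exchangeability argument of Appendix A.1 with $n'=\nu$. Suppose that pattern $m$ has $N$ of the $\nu+1$ points.

If $Nb_m^2\le\Gamma_{k_m}(N,\sigma)$, each of them is predicted by $h$, and $Nb_m^2=T_m(N,b_m)$.

Otherwise $\Gamma_{k_m}(N,\sigma)<R^2N$, so Lemma B.2(a) applies and gives $\mathbb EV_m(\epsilon)\le14\Gamma_{k_m}(N,\sigma)\le14T_m(N,b_m)$. Lemma B.2(b) gives $\mathbb EV_m(b_m\omega)\le14T_m(N,b_m)$. We then apply Lemma A.1 with $\xi=\epsilon+\zeta+\chi$, using (10).

In both cases, the conditional expected sum of squared errors on the pattern is at most a constant times
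$$T_m(N,b_m)+T_m(N,w^*(m))+\sum_{i:M_i=m}\Big\{\mathbb E[\chi_i^2\mid Z_i]+(\bar f-f^\star)^2(Z_i)+\big(|f^\star-h|(Z_i)-b_m\big)_+^2\Big\}.$$
The counts are independent of the $b_m$, and $\mathbb EN\le np_m$. Sum over $m$, apply Lemma B.1(a), (9) and (16), and divide by $\nu+1>n/3$. ∎

## C Properties of $\mathfrak R_p$ and examples

### C.1 Proof of Proposition 4.2

Lemma B.1(c) gives $d\,\mathfrak T\ge R^2\sum_{m\ne0}(np_m\wedge1)$. The complete pattern is dense, so the second term of $n\mathfrak R_p$ is at least $R^2(np_0\wedge1)$. This proves the lower bound. The upper bound follows from (4), together with $k_m\le2d$, $\log(ed)\le d$ and $n\pi\wedge d\le\sum_m(np_m\wedge d)$. ∎

### C.2 Proof of Proposition 4.3

Here $\pi=1$, $n\wedge\log(ed)\le\Gamma_d(n,1)$ and $\mathfrak T/n=\max_w\mathbb E[w(M)^2\wedge\tau]$, with $\tau\le1$. Put $q=r/d$. Since $w(M)^2\wedge\tau\le\sqrt\tau\,w(M)$, we have $\mathfrak T/n\le\tau\wedge q\sqrt\tau$.

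If $\sqrt\tau\le q$, the uniform $w$ gives the value $\tau$. Otherwise put weight $\sqrt\tau$ on $j=\lfloor\tau^{-1/2}\rfloor<1/q\le d$ coordinates. At least one of them is missing with probability at least $1-(1-q)^j\ge jq/2$. Hence $\mathfrak T/n\ge q\sqrt\tau/4$. ∎

## D Proof of Theorem 4.4

### D.1 Upper bounds

For (i), apply Theorem 4.1 with $D=1$.

For (ii), let $D$ be as in (3); it is unknown to the predictor. Let $\hat D$ be the maximum of 1 and the absolute values of the observed entries in the first $\lfloor n/2\rfloor$ records. On the remaining records, run the predictor of Section 4.1 with scale $\hat D$ and radius
$$R'=\sqrt3R\big(3+2\sqrt{\log(2nd)}\big)\ge B(2+D).$$

If $\hat D\le1\vee D$, the choices $\theta_m=(\delta_0^{(m)},\hat D\delta^{(m)})$, $\theta=(\beta_0,\hat D\beta)$ and $w_j=D|\beta_j|$ are admissible. Conditionally on $\hat D$, they give
$$\eta\lesssim B^2\,\mathbb E(\|X\|_\infty-D)_+^2+B^2D^2\,\mathbb P\big(\|X_{\mathrm{obs}(M)}\|_\infty>\hat D\,\big|\,\hat D\big).$$
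By exchangeability, the last probability has mean at most $2/n$.

By (8), the event $\hat D>1\vee D$ has probability at most $1/n$. On it, zero coefficients give $\eta\le2\mathbb E(Y^\circ)^2\lesssim B^2(1+\gamma)\lesssim R^2$.

Therefore $\mathbb E\eta\lesssim R'^2/n$. Theorem 4.1 and Lemma B.1(d) bound the risk by a constant times $\mathfrak R_p(\sigma,R')\lesssim\log(2nd)\,\mathfrak R_p(\sigma,R)$.

Since $\mathcal B_p\subset\mathcal P_p$, it remains for (i) and (ii) to bound the minimax risk over $\mathcal B_p$ from below by each term of $\mathfrak R_p$.

### D.2 A preliminary lemma

Shattering estimates of the following kind are known (Mendelson and Schechtman, 2004; Mendelson, Pajor and Rudelson, 2005). We prove the version that we need.

**Lemma D.1.** *For $\ell\in[k]$, there are $Q\gtrsim H_k(\ell)$ distinct points of $\{-1,0,1\}^{k-1}$ at which any values in $[-1,1]$ can be interpolated by an affine function whose coefficients have $\ell^1$-norm at most $4\sqrt\ell$.*

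*Proof.* For $k\le128$, use one point and constant functions. Otherwise put
$$r=\ell\wedge\lfloor(k-1)/128\rfloor\ge\ell/256,\qquad q=64r,\qquad J=\lfloor\log_2((k-1)/q)\rfloor\ge1 .$$
Then $rJ\gtrsim H_k(\ell)$.

Let $a_1,\dots,a_q$ be independent and uniform on $\{\pm1\}^r$. For a unit vector $y$, the fourth moment of $\langle a_1,y\rangle$ is at most 3, so $\mathbb E|\langle a_1,y\rangle|\ge3^{-1/2}$. Symmetrization and contraction give
$$\mathbb E\sup_{\|y\|=1}\Big\{\mathbb E|\langle a_1,y\rangle|-\frac1q\sum_i|\langle a_i,y\rangle|\Big\}\le2\sqrt{r/q}=\frac14 .$$
Fix a realization with $\sum_i|\langle a_i,y\rangle|\ge q\|y\|/4$ for all $y$. Comparing support functions shows that every vector of $[-1,1]^r$ equals $\sum_iz_ia_i$ for some $z$ with $\|z\|_\infty\le4\sqrt r/q$.

Index the points by $(u,t)\in[r]\times[J]$, and $q2^J\le k-1$ of the coordinates by $(i,\omega)\in[q]\times\{\pm1\}^J$. Point $(u,t)$ has the value $a_{i,u}\omega_t$ in coordinate $(i,\omega)$, and zero in the unused coordinates.

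Given targets $y_t\in[-1,1]^r$ for $t\in[J]$, write $y_t=\sum_iz_{it}a_i$ as above. A cube is the convex hull of its vertices, so $(z_{it})_t=\sum_\omega\theta_{i\omega}\,\omega$ with $\theta_{i\omega}\ge0$ and $\sum_\omega\theta_{i\omega}=4\sqrt r/q$. The vector $\theta$ interpolates the targets, and $\|\theta\|_1=4\sqrt r$. The points are distinct because arbitrary values can be interpolated. ∎

### D.3 The pattern-specific term

Let $w$ attain $\mathfrak T$. Take $\beta=w/2$, $b_m=w(m)/2$ and $s_m=\sigma\vee b_m$. If $p_mb_m=0$, set $X=0$ on $\{M=m\}$.

For any other pattern, let $\ell_m$ attain the maximum in $\Gamma_{k_m}(np_m,\sigma\vee w(m))$. Let $x_{m,1},\dots,x_{m,Q_m}$ be the points of Lemma D.1 for $(k_m,\ell_m)$, and put
$$\alpha_m^2=\frac{b_m^2}4\wedge\frac{R^2}{64\,\ell_m}\wedge\frac{s_m^2Q_m}{32\,np_m}.$$

Fix signs $\omega_{m,u}$. Given $M=m$, draw the observed vector uniformly among the $x_{m,u}$. Let all missing entries equal one random sign, with conditional mean $\omega_{m,u}\alpha_m/b_m$. Then
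$$f_m^\star(x_{m,u})=\beta_{\mathrm{obs}(m)}^\top x_{m,u}+\omega_{m,u}\alpha_m .$$
By Lemma D.1, this is affine with coefficient norm at most $R/2+4\sqrt{\ell_m}\,\alpha_m\le R$. All these laws belong to $\mathcal B_p$, and $Z$ has the same distribution under each.

Fix a cell $(m,u)$ and drop the indices. In this cell, $Y-\beta_{\rm obs}^\top x$ has density
$$\varphi(y)\big(1+\omega\,(\alpha/b)\tanh(by/\sigma^2)\big),$$
where $\varphi$ is the density of $\frac12\mathcal N(b,\sigma^2)+\frac12\mathcal N(-b,\sigma^2)$. Since $\alpha\le b/2$, the $\chi^2$-divergence between the two values of $\omega$ is at most
$$\frac{8\alpha^2}{b^2}\int\tanh^2\Big(\frac{by}{\sigma^2}\Big)\varphi(y)\,dy\le\frac{8\alpha^2}{b^2}\Big(1\wedge\frac{b^2(b^2+\sigma^2)}{\sigma^4}\Big)\le\frac{16\alpha^2}{s^2}.$$
The cell has probability $p_m/Q_m$. Flipping one sign therefore moves the law of the sample by at most $1/2$ in Kullback–Leibler divergence, hence by at most $1/2$ in total variation.

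Average over uniform signs, as in Assouad's lemma. Any predictor has mean squared error at least $\alpha_m^2/2$ in each cell. The minimax risk is thus at least $\frac12\sum_mp_m\alpha_m^2\gtrsim\mathfrak T/n$.

### D.4 The shared terms

Assume $\pi>0$, and let $q_j=\mathbb P(M\in\mathcal D,M_j=0)$. Since $q_j\le\pi$ and $\sum_jq_j\ge\pi d/2$, the set $I=\{j:q_j\ge\pi/4\}$ has at least $d/4$ elements.

Fix $r\in[|I|]$, $a\in(0,R/r]$ and $\kappa\in(0,1]$. Choose $r$ disjoint blocks in $I$, each of size $J=\lfloor|I|/r\rfloor$. Independently in each block, give $\beta$ one nonzero entry $\pm a$, uniformly among the $2J$ possibilities. Set
$$X_j=A\,\mathbf 1_{M\in\mathcal D}\,(1-M_j)\,\omega_j,$$
where $M$, $A\sim\mathrm{Bernoulli}(\kappa)$ and the uniform signs $\omega_j$ are independent. Missing entries vanish, so $f^\star=\beta^\top X$ and the law belongs to $\mathcal B_p$.

The $X_j$ are orthogonal functions of $Z$ with $\mathbb EX_j^2=\kappa q_j$. Projecting a predictor $\hat f$ onto the span of $(X_j)_{j\in I}$ yields an estimator $\hat\beta$ with $\mathcal E(\hat f)\ge\kappa\pi\|\hat\beta-\beta\|^2/4$.

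Fix one block and condition on the others. The law of $Z$ does not depend on $\beta$. The contribution of the block to a response lies in $\{0,\pm a\}$, and vanishes unless $A=1$ and $M\in\mathcal D$. Its mutual information with the sample is therefore at most
$$n\kappa\pi\Big(\frac{a^2}{2\sigma^2}\wedge\log3\Big).$$
Suppose that this is at most $\frac14\log(2J)$. By Fano's inequality, the error probability $P_e$ of any guess of the block satisfies $h_2(P_e)+P_e\ge3/4$, where $h_2$ is the binary entropy in bits. Hence $P_e\ge1/10$. The candidates are at least $\sqrt2a$ apart, so the minimax risk is at least $\kappa\pi ra^2/80$. We make two choices that meet the information condition.

- Let $\ell$ attain the maximum in $\Gamma_d(n\pi,\sigma)$. Take $r=\ell\wedge|I|$, $\kappa=1$ and $a^2=\frac{R^2}{r^2}\wedge\frac{\sigma^2\log(2J)}{2n\pi}$. Since $\ell/4\le r\le\ell$ and $2J\ge2\vee\frac d{4\ell}$, the risk is $\gtrsim\Gamma_d(n\pi,\sigma)/n$.
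- Take $r=1$, $a=R$ and $\kappa=1\wedge\frac{\log(2|I|)}{5n\pi}$. The risk is $\gtrsim R^2\big(\pi\wedge\frac{\log(ed)}n\big)$.

This completes the proof of (i) and (ii).

### D.5 The MAR case

Carry out the constructions of D.3 and D.4 with radius $R/3$. By Lemma B.1(d), this costs a factor of at most 9. In all of them $X\in\{-1,0,1\}^d$.

Choose distinct numbers $\tau_m\in(0,\tau)$, with $\tau\le1/2$, and set
$$X_j'=(X_j+\tau_M)/2,\qquad\beta'=2\beta,\qquad Y'=\beta'^\top X'+\epsilon=Y+\tau_M\textstyle\sum_j\beta_j .$$
The fractional part of any $2X_j'$ determines $M$. If $m$ has an observed coordinate, $\mathbb P(M=m\mid X')$ is therefore a function of $X'_{\mathrm{obs}(m)}$. The remaining pattern has probability zero, so the new laws are MAR. Their Bayes predictors are affine with coefficient norm at most $(2+2\tau)R/3\le R$, so they belong to $\mathcal B_p(\sigma,R)$.

The variables $Z$ and $Z'$ determine each other. Under this identification, responses and Bayes predictors move by at most $\tau R$. The laws of the samples are then within Kullback–Leibler divergence $n\tau^2R^2/(2\sigma^2)$. Predictors may be clipped to $[-R,R]$, so the risks in the two experiments differ by a quantity that tends to zero with $\tau$, uniformly over predictors. Letting $\tau\to0$ transfers the lower bounds and proves (iii). ∎
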